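# A Short Proof of Weak Convergence of Popov's Extragradient Algorithm for Smooth Convex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $L$-smooth convex-concave minimax problem in Hilbert spaces that has a saddle point, we give a short proof that Popov's extragradient algorithm converges weakly for stepsizes $0<\tau<1/(2L)$. This contains the theorem of Wang and Xu, which requires $\tau<(\sqrt2-1)/L$. A single inequality, with no auxiliary parameters, both bounds the iterates and identifies their limit. Short supplements treat Korpelevich's algorithm with stepsizes below $1/L$ and Popov's algorithm at $\tau=1/(2L)$.

## 1. Introduction

Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and put $E:=C\times D\subset H:=H_1\times H_2$. We study the problem

$$\min_{x\in C}\max_{y\in D}f(x,y) \tag{1.1}$$

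under the following assumptions.

**(A1)** The function $f$ is continuously Fréchet differentiable, convex in $x$ and concave in $y$.

**(A2)** It is $L$-smooth: the map $g:=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz on $E$.

**(A3)** The set $E^*$ of saddle points is nonempty. Here $(x^*,y^*)\in E$ is a saddle point if $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $(x,y)\in E$.

Two classical algorithms for (1.1) use only $g$ and the metric projection $P_E$.

### 1.1. Korpelevich's Extragradient Algorithm

Starting from $z_0\in E$, the algorithm of Korpelevich [5] computes

$$\bar z_n=P_E(z_n-\alpha g(z_n)),\qquad z_{n+1}=P_E(z_n-\alpha g(\bar z_n)). \tag{1.2}$$

Its convergence in finite dimensions for $0<\alpha<1/L$ was established in [5].

### 1.2. Popov's Extragradient Algorithm

The algorithm of Popov [12] needs one value of $g$ per iteration. Starting from $z_0,\bar z_0\in E$, it computes

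$$z_{n+1}=P_E(z_n-\tau g(\bar z_n)),\qquad \bar z_{n+1}=P_E(z_{n+1}-\tau g(\bar z_n)). \tag{1.3}$$

Popov obtained convergence in finite dimensions for $0<\tau<1/(3L)$; see [11, Section 4] for a recent account. Wang and Xu enlarged the range and removed the restriction on the dimension.

**Theorem 1.1** ([14, Theorems 3.4 and 4.5]). *Assume* (A1)–(A3) *and $0<\tau<(\sqrt2-1)/L$. Then the sequence $\{z_n\}$ in* (1.3) *converges weakly to a point of $E^*$. In finite dimensions it converges in norm.*

Our purpose is to simplify the proof of this theorem. The Hilbert space arguments we know for such methods have two separate parts. An energy estimate controls the iterates. A second argument then returns to the projection step to show that weak cluster points are solutions, using demiclosedness [14] or Minty's lemma [7, 8]. We dispense with the second argument: written for the duality gap at an arbitrary point of $E$, the energy estimate itself becomes the saddle point condition in the limit. The resulting proof covers all $0<\tau<1/(2L)$ (Theorem 3.1).

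The ingredients have precedents, and the range $\tau<1/(2L)$ is not new. Hsieh, Iutzeler, Malick and Mertikopoulos [4, Theorem 1 and Lemma 2] proved an ergodic rate in $\mathbb R^d$ in this range, from a descent inequality with a free test point; see also Gidel et al. [2]. Our splitting of an inner product into three terms comes from online learning [1, 13]. Our energy, evaluated at a solution, is the quantity $R_k$ used by Greenberg and Loizou [3] to prove rates in $\mathbb R^d$. The gap function is that of Nikaidô and Isoda [9], and semicontinuity of such functions is a customary tool for equilibrium problems [6]. The uniqueness argument is Opial's [10]. What we contribute is the reduction of the whole convergence proof to one inequality, (3.5). As a by-product, its equality cases give convergence at $\tau=1/(2L)$ (Theorem 4.2).

## 2. Preliminaries

We use the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The projection $P_E$ is nonexpansive, and $\langle v-P_Ev,z-P_Ev\rangle\le0$ for $v\in H$ and $z\in E$.

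**Lemma 2.1.** *If $u,d\in H$, $p=P_E(u-d)$ and $z\in E$, then*

$$2\langle d,p-z\rangle\le\|u-z\|^2-\|p-z\|^2-\|u-p\|^2 .$$

*Proof.* The right side equals $2\langle u-p,p-z\rangle$, and $\langle u-d-p,p-z\rangle\ge0$. $\square$

For $z=(x,y)$ and $z'=(x',y')$ in $E$, define the gap

$$\Phi(z,z'):=f(x,y')-f(x',y)=-\Phi(z',z).$$

**Lemma 2.2.** *Under* (A1), *the following hold.*

(a) *A point $p\in E$ lies in $E^*$ if and only if $\Phi(p,z)\le0$ for all $z\in E$.*

(b) *$\Phi(z,z')\le\langle g(z),z-z'\rangle$ for all $z,z'\in E$.*

(c) *For each $z\in E$, the function $\Phi(\cdot,z)$ is weakly lower semicontinuous on $E$.*

*Proof.* (a) For $p=(x^*,y^*)$ the condition reads $f(x^*,y)\le f(x,y^*)$. It follows from the two saddle inequalities, and gives them back for $x=x^*$ and for $y=y^*$.

(b) Add the tangent inequalities $f(x,y)-f(x',y)\le\langle\nabla_xf(z),x-x'\rangle$ and $f(x,y')-f(x,y)\le\langle-\nabla_yf(z),y-y'\rangle$.

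(c) The function is continuous and convex, so its sublevel sets are closed and convex. $\square$

## 3. Convergence of Popov's Extragradient Algorithm

### 3.1. The main theorem

Since $\sqrt2-1<\frac12$, the next result contains Theorem 1.1.

**Theorem 3.1.** *Assume* (A1)–(A3), *$\tau>0$ and $2\tau L<1$. Then the sequence $\{z_n\}$ in* (1.3) *converges weakly to a point of $E^*$. In finite dimensions it converges in norm.*

*Proof.* Write $g_n:=g(\bar z_n)$, and for $n\ge1$ and $z\in E$ set

$$V_n(z):=\|z_n-z\|^2+\|z_n-\bar z_{n-1}\|^2 .$$

The last term does not depend on $z$, so

$$V_n(z)-V_n(z')=\langle 2z_n-z-z',\,z'-z\rangle. \tag{3.1}$$

*Step 1: the inequality.* Apply Lemma 2.1 to $z_{n+1}=P_E(z_n-\tau g_n)$ and to $\bar z_n=P_E(z_n-\tau g_{n-1})$:

$$2\tau\langle g_n,z_{n+1}-z\rangle\le\|z_n-z\|^2-\|z_{n+1}-z\|^2-\|z_n-z_{n+1}\|^2, \tag{3.2}$$

$$2\tau\langle g_{n-1},\bar z_n-z_{n+1}\rangle\le\|z_n-z_{n+1}\|^2-\|\bar z_n-z_{n+1}\|^2-\|z_n-\bar z_n\|^2. \tag{3.3}$$

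The two right sides add up to $V_n(z)-V_{n+1}(z)-V_n(\bar z_n)$. Nonexpansiveness of $P_E$ gives $\|\bar z_n-z_{n+1}\|\le\tau\|g_n-g_{n-1}\|$. Together with (A2) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, this yields

$$\begin{aligned}2\tau\langle g_n-g_{n-1},\bar z_n-z_{n+1}\rangle&\le2\tau^2\|g_n-g_{n-1}\|^2\\&\le2\tau^2L^2\|\bar z_n-\bar z_{n-1}\|^2\le4\tau^2L^2\,V_n(\bar z_n).\end{aligned} \tag{3.4}$$

The left sides of (3.2)–(3.4) add up to $2\tau\langle g_n,\bar z_n-z\rangle$. By Lemma 2.2(b), for every $z\in E$,

$$\boxed{\,2\tau\,\Phi(\bar z_n,z)+(1-4\tau^2L^2)\,V_n(\bar z_n)\le V_n(z)-V_{n+1}(z).\,} \tag{3.5}$$

*Step 2: $z$ a saddle point.* If $z^*\in E^*$, then $\Phi(\bar z_n,z^*)\ge0$ by Lemma 2.2(a). So (3.5) shows that $V_n(z^*)$ is nonincreasing, hence convergent, and that $V_n(\bar z_n)\to0$. Thus $\{z_n\}$ is bounded and

$$z_n-\bar z_n\to0,\qquad z_{n+1}-\bar z_n\to0. \tag{3.6}$$

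*Step 3: $z$ arbitrary.* Fix $z^*\in E^*$. By (3.1) and (3.6), the right side of (3.5) is

$$V_n(z^*)-V_{n+1}(z^*)+2\langle z_{n+1}-z_n,\,z-z^*\rangle\longrightarrow0 .$$

Suppose $z_{n_k}\rightharpoonup p$. Then $p\in E$ and $\bar z_{n_k}\rightharpoonup p$, so (3.5) and Lemma 2.2(c) give $\Phi(p,z)\le0$ for all $z\in E$. That is, $p\in E^*$.

*Step 4: uniqueness.* Let $p,p'$ be weak cluster points of $\{z_n\}$. Both lie in $E^*$, so $V_n(p)-V_n(p')$ converges. By (3.1), it tends to $-\|p-p'\|^2$ along one subsequence and to $\|p-p'\|^2$ along another. Hence $p=p'$, and the bounded sequence $\{z_n\}$ converges weakly to this point. In finite dimensions, weak and norm convergence agree. $\square$

### 3.2. Comparison with earlier proofs

**Remark 3.1.** The proof in [14] introduces two parameters through Young's inequality and selects them by solving a quadratic inequality. It then sums the resulting estimate, applies a lemma on perturbed monotone sequences, and invokes the demiclosedness principle. None of these steps occurs above.

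The shortest alternative we can assemble from the literature takes an energy estimate from [2, 3, 4] and finishes as in [7, 8]. Besides the estimate and Opial's argument, that route needs:

- the equivalence of the saddle point problem with a variational inequality;
- the monotonicity of $g$;
- a second estimate, derived afresh from the projection step;
- Minty's lemma, or the maximal monotonicity of $g$ plus the normal cone of $E$.

Lemma 2.2 and Step 3 replace all four. This is the sense in which our proof is simpler.

Avoiding demiclosedness also closes a gap. In [14, (2.7)], $g$ is asserted to be $\frac1L$-inverse strongly monotone, and the nonexpansiveness of $P_E(I-\tau g)$ is deduced from this. Both properties can fail.

**Example 3.1.** Let $C=D=H_1=H_2\ne\{0\}$ and $f(x,y)=\langle x,y\rangle$. Then $g(x,y)=(y,-x)$ is a linear isometry with $\langle g(z),z\rangle=0$, so it is not inverse strongly monotone. Moreover, $\|P_E(z-\tau g(z))\|=\sqrt{1+\tau^2}\,\|z\|$, so $P_E(I-\tau g)$ is not nonexpansive for any $\tau>0$.

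In the finite-dimensional proof of [14], the affected terms can simply be dropped. The proofs of [14, Theorems 4.5 and 4.6] do rely on nonexpansiveness. Their statements are nevertheless correct, by Theorems 3.1 and 4.1.

## 4. Further Consequences of the Estimate

This section is not needed for Theorem 1.1.

### 4.1. Korpelevich's extragradient algorithm

**Theorem 4.1** (cf. [14, Theorem 4.6]). *Assume* (A1)–(A3), *$\alpha>0$ and $\alpha L<1$. Then the sequence $\{z_n\}$ in* (1.2) *converges weakly to a point of $E^*$.*

*Proof.* Inequalities (3.2) and (3.3) hold with $\alpha$ in place of $\tau$ and $g(z_n)$ in place of $g_{n-1}$. Put $r_n:=\|z_n-\bar z_n\|^2+\|z_{n+1}-\bar z_n\|^2$. Adding the bound $2\alpha\langle g(\bar z_n)-g(z_n),\bar z_n-z_{n+1}\rangle\le\alpha Lr_n$ and using Lemma 2.2(b), we get

$$2\alpha\,\Phi(\bar z_n,z)+(1-\alpha L)\,r_n\le\|z_n-z\|^2-\|z_{n+1}-z\|^2,\qquad z\in E.$$

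For $z\in E^*$ this shows that $\|z_n-z\|$ converges and that $r_n\to0$, which is (3.6). Steps 3 and 4 now apply with $V_n(z):=\|z_n-z\|^2$. $\square$

### 4.2. The stepsize $1/(2L)$ for Popov's extragradient algorithm

The ergodic bound of [3, Theorem 3.2] allows this stepsize. We have not seen convergence of the iterates proved there for general $E$.

**Theorem 4.2.** *Assume* (A1)–(A3) *and $2\tau L=1$. Then the sequence $\{z_n\}$ in* (1.3) *converges weakly to a point of $E^*$.*

*Proof.* Step 1 is unchanged, so $V_n(z^*)$ converges for every $z^*\in E^*$. Hence $\{z_n\}$, $\{\bar z_n\}$ and $\{g_n\}$ are bounded. It suffices to prove (3.6), since Steps 3 and 4 then apply.

Fix $z^*\in E^*$ and put $u_n:=\bar z_n-z^*$, $d_n:=\bar z_n-\bar z_{n-1}$ and $h_n:=2\tau g_n$. Write $a_n\approx b_n$ when $a_n-b_n\to0$ in norm. The sum of (3.2) and (3.3) reads

$$\langle h_n,u_n\rangle+\big[V_n(\bar z_n)-\langle h_n-h_{n-1},\bar z_n-z_{n+1}\rangle\big]\le V_n(z^*)-V_{n+1}(z^*),$$

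while (3.4) reads

$$\langle h_n-h_{n-1},\bar z_n-z_{n+1}\rangle\le\tfrac12\|h_n-h_{n-1}\|^2\le\tfrac12\|d_n\|^2\le V_n(\bar z_n). \tag{4.1}$$

By Lemma 2.2, $\langle h_n,u_n\rangle\ge0$. It follows that $\langle h_n,u_n\rangle\to0$ and that the slack in each of the three inequalities of (4.1) tends to zero.

The third slack equals $\frac12\|2z_n-\bar z_n-\bar z_{n-1}\|^2$, so

$$\bar z_n-z_n\approx\tfrac12d_n\approx z_n-\bar z_{n-1}. \tag{4.2}$$

For $a=h_n-h_{n-1}$ and $b=2(\bar z_n-z_{n+1})$ we have $\|b\|\le\|a\|$. Hence $\|a-b\|^2\le2\|a\|^2-2\langle a,b\rangle$, which is four times the first slack. Using (4.2) and then the second slack, we obtain

$$h_n-h_{n-1}\approx-d_{n+1},\qquad\|d_{n+1}\|^2\approx\|d_n\|^2. \tag{4.3}$$

Lemma 2.1, applied to $\bar z_n$ with $z=z_n$, gives $\langle h_{n-1},\bar z_n-z_n\rangle\le-2\|\bar z_n-z_n\|^2$. By (4.2), $\langle h_{n-1},d_n\rangle\le-\|d_n\|^2+o(1)$. Also, by (4.3),

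$$0\approx\langle h_n,u_n\rangle-\langle h_{n-1},u_{n-1}\rangle\approx-\langle d_{n+1},u_n\rangle+\langle h_{n-1},d_n\rangle .$$

Therefore

$$\|u_{n+1}\|^2-\|u_n\|^2=2\langle d_{n+1},u_n\rangle+\|d_{n+1}\|^2\le-\|d_n\|^2+o(1). \tag{4.4}$$

Finally, (4.2) and the parallelogram law give $2V_n(z^*)\approx\|u_n\|^2+\|u_{n-1}\|^2$. Since $V_n(z^*)$ converges, $\|u_{n+1}\|^2-\|u_{n-1}\|^2\to0$. Adding (4.4) for $n$ and $n-1$ now shows that $d_n\to0$, and (3.6) follows from (4.2). $\square$

## 5. Conclusion

Under (A1)–(A3), weak convergence of Popov's algorithm for $0<\tau<1/(2L)$ follows from inequality (3.5), read first at a saddle point and then at an arbitrary feasible point. This proves the theorem of Wang and Xu in every dimension without variational inequalities or fixed point theory. The same computation handles Korpelevich's algorithm for $0<\alpha<1/L$, and its equality cases handle $\tau=1/(2L)$. We make no claim about larger stepsizes for Popov's algorithm.
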